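# On the Hardness of Finding Small Consistent Decision Diagrams When Width Three Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum consistent OBDD problem asks for a smallest ordered binary decision diagram, under a prescribed ordering of $n$ variables, that agrees with $M$ labeled examples. First, we prove that unless P = NP, no polynomial-time algorithm finds a consistent OBDD of size $n^c$, for any constant $c$, even when one of width 3 exists. This reduction is deterministic. Then we give a randomized reduction that separates width 3 from size $M/(10\log M)$. Here the lower bound holds even for diagrams that test the variables in any order and up to $\Theta(\log n)$ times each. Hence the trivial approximation ratio $M$ is optimal up to a polylogarithmic factor, unless NP has randomized subexponential-time algorithms. Width 3 is the exact threshold, since at width 2 a consistent OBDD of size $O(n^2)$ can be found efficiently.

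## 1 Introduction

An ordered binary decision diagram (OBDD) evaluates a Boolean function in one pass over its variables. Its width is the number of states that the pass needs. Given $M$ positive and negative examples of length $n$, it is easy to build a consistent OBDD with fewer than $M$ nodes. We ask how much better an efficient algorithm can do.

Takenaga and Yajima [24] proved that exact minimization of the size or the width is NP-hard. Hirata, Shimozono and Shinohara [13] proved that the size cannot be approximated within $n^\epsilon$, for some $\epsilon>0$, unless P = NP (see also [22]). For read-once diagrams with no prescribed ordering, Sieling [23] ruled out approximation schemes.

For finite automata, Pitt and Warmuth [20] ruled out every ratio polynomial in the optimum. The strongest worst-case result that we know is due to Chalermsook, Laekhanukit and Nanongkai [6]. They showed that it is NP-hard to distinguish samples consistent with an acyclic automaton of size $M^\epsilon$ from samples that need $M^{1-\epsilon}$ states. On strings of equal length, acyclic automata and OBDDs differ in size by a factor $O(n)$. The diagrams in the yes-instances of [6, 13] have unbounded width.

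In this paper, we prove two theorems in which the yes-instances have width 3.

- A deterministic reduction separates width 3 from width $n^c$, for every $c$ (Theorem 1). The ratio $n^\epsilon$ of [13] thus becomes an arbitrary polynomial, under the same assumption P ≠ NP and at the smallest width where this is possible.
- A randomized reduction separates width 3 from size $M/(10\log M)$, even for unordered diagrams that test variables repeatedly (Theorem 2). Unless NP has randomized subexponential-time algorithms, this raises the ratio from $M^{1-\epsilon}$ to $M/\log^{O(1)}M$.

Our starting point is the moment encoding that OpenAI [18] introduced for the closest vector problem, in the weighted form of Hair and Sahai [9]. We give a multivariate version whose constraints can be checked locally. An example can then be generated from polylogarithmically many random bits, which is what allows us to remove the randomness. Hiding a label so that an NP witness reveals it is the idea of witness encryption (see [10]), and a related idea appears in Hirahara's hardness result for learning [12]. Our width-3 diagrams are permutation programs in the sense of Barrington [2].

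On the learning side, width-2 OBDDs are learnable [8, 17], while width 3 is as hard as DNF [8]. Hardness of learning bounded-width OBDDs with arbitrary hypotheses follows from cryptographic or average-case assumptions [2, 7, 16]. Our results restrict the hypotheses but use only worst-case assumptions.

## 2 Consistent OBDDs and Their Width

We first fix the definitions, and then list the known results that we use. Logarithms are binary, and $\omega=e^{2\pi i/3}$.

**Definition 1.** A *binary decision diagram* (BDD) is a rooted acyclic graph with terminals 0 and 1. Each internal node tests one of $x_1,\dots,x_n$ and has a 0-arc and a 1-arc. The *size* is the number of internal nodes. A BDD is *read-$k$* if no directed path tests a variable more than $k$ times. It is an *OBDD* if the indices of the variables increase along every path.

In an OBDD, a string of length $i$ leads to a first node that tests none of $x_1,\dots,x_i$. Such nodes are the *states* at level $i$. The *width* is the largest number of states at a level.

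Width $W$ implies size at most $nW$, and size $S$ implies width at most $S+2$. A left-to-right procedure with $W$ memory states and position-dependent transitions gives an OBDD of width at most $W$.

**Definition 2.** MINIMUM CONSISTENT OBDD

*Instance:* Disjoint sets $P,N\subseteq\{0,1\}^n$, with $M=|P\cup N|$.

*Solution:* An OBDD that accepts all of $P$ and rejects all of $N$.

*Cost:* Its size.

Branching recursively on the first variable on which the remaining examples differ gives a solution of size less than $M$. A *width-$W$ instance* is one that has a solution of width at most $W$.

For a graph $G=(V,E)$, we write $s=|V|+|E|$ and take the three colors to be the elements of $\mathbb F_3$.

**Fact 1** [19]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, those in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

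**Fact 2** [21; 14, Theorem 4]. If a two-player game with answer sets $A,B$ has value at most $1-\eta$, then its $\ell$-fold parallel repetition has value at most $(1-\eta^3/6000)^{\ell/\log(|A||B|)}$.

**Fact 3** [1]. For $p\in\{2,3\}$, one can construct in time $(d/\epsilon)^{O(1)}$ an *$\epsilon$-biased* multiset in $\mathbb F_p^d$. This means that $|\mathbb E_x e^{2\pi i\langle\xi,x\rangle/p}|\le\epsilon$ for every $\xi\ne0$.

For either $p$, one may take $x_j=\mathrm{Tr}(\alpha\beta^j)$, where $\alpha,\beta$ range over an extension field with at least $d/\epsilon$ elements.

**Fact 4** [15]. Fix a constant $c$. Given $w$ and $R\le\log^c w$, one can construct in time $w^{O(1)}$ a subset of $\{0,1\}^R$ that contains an accepted string of every OBDD of width at most $w$ with acceptance probability at least $1/w$.

## 3 Approximating the Minimum Consistent OBDD at Width Three

We translate a graph into linear equations, and the equations into random examples. We then replace the random examples by an explicit sample.

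Let $m\ge2$ be an integer and $F$ a finite field of characteristic 3. A *table* is a function $F\to\mathbb F_3$. It is *sparse* if its support has at most $m$ elements. Let $J$ be the least power of 3 greater than $4m^5$, so that $J\le12m^5$.

A family $(S_t)_{t\in F^*}$ of tables is *anchored at* $\alpha\in\mathbb F_3$ if, for each $0\le j\le J+2m$, some polynomial $\mu_j\in F[t]$, divisible by $t^j$ and of degree at most $m^2j$, satisfies

$$\mu_j(t)=\sum_{y\in F}S_t(y)(y-\alpha)^j\qquad(t\in F^*).$$

Here $0^0=1$. Being anchored at $\alpha$ is an $\mathbb F_3$-linear condition on the entries, and its equations can be found by linear algebra. The next lemma is a variant of the coprimality step in [9], with a proof by a single determinant.

**Lemma 1.** Let $(S_t)$ and $(S'_t)$ be families of sparse tables anchored at distinct values $\alpha$ and $\alpha'$. Then the supports of $S_t$ and $S'_t$ intersect for at most $16m^9$ values of $t$.

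*Proof.* Let $h$ and $h'$ be the largest support sizes in the two families. We may assume that both are positive. Put $H_r=(\mu_{r+i+j})_{0\le i,j<h}$ for $r\in\{0,J\}$, and define $H'_r$ likewise.

For a given $t\in F^*$, take distinct $y_1,\dots,y_h$ that include the support of $S_t$. With the Vandermonde matrix $\Lambda=((y_l-\alpha)^i)_{i,l}$,

$$H_r(t)=\Lambda\,\mathrm{diag}\big(S_t(y_l)(y_l-\alpha)^r\big)\,\Lambda^{\mathsf T}.\tag{1}$$

A value of $t$ with support size $h$ shows that $\det H_0$ is a nonzero polynomial. The same holds for $\det H'_0$. Consider

$$Q=H_J\otimes H'_0-H_0\otimes H'_J+(\alpha-\alpha')\,H_0\otimes H'_0 .$$

Modulo $t^J$, we have $\det Q\equiv\pm\det(H_0\otimes H'_0)$. The right side is nonzero and has degree at most $m^2\cdot4m^3<J$. So $\det Q$ is a nonzero polynomial. Its degree is at most $m^4(J+4m)\le16m^9$.

Since $J$ is a power of 3, $(y-\alpha)^J=y^J-\alpha$. By (1), $Q(t)=(\Lambda\otimes\Lambda')\,\Delta\,(\Lambda\otimes\Lambda')^{\mathsf T}$, where $\Delta$ is diagonal with entries $S_t(y)S'_t(y')(y^J-y'^J)$. A common point of the supports makes one of these entries zero, and so makes $t$ a root of $\det Q$. □

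Our systems have a set $\mathcal B$ of *blocks*. An assignment $X$ gives a table $X_B$ to each block $B$. It is *simple* if every $X_B$ is zero or a unit vector. A *test* is a set of blocks together with affine equations over $\mathbb F_3$ in their entries.

**Lemma 2.** Given $G$ and $m\ge\max(2,\log s)$, one can construct in time $(sm)^{O(1)}$ a field $F$ of size $q=m^{O(1)}$ and a list of tests, each on at most $12q$ blocks, such that:

(a) Any two tests have a common solution. If $G$ is 3-colorable, a simple assignment satisfies all tests.

(b) If $G$ is far, then for every $X$, at least a fraction $\gamma/2$ of the tests contain a violated equation or a table that is not sparse.

*Proof.* Let $q$ be the least power of 3 with $q-1\ge30(16m^9+1)/\gamma$. Put $d=\lceil\log s/\log m\rceil\le m$. Since $m^d\le sm$, we have $q^d=(sm)^{O(1)}$. Choose $F_0\subseteq F$ of size $m$ and distinct points $p_v\in F_0^d$ for $v\in V$.

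For each $z\in F^d$ there are blocks $(*,z)$, $(v,\alpha,z)$ and $(e,\beta,z)$. Here $v$ is a vertex, $\alpha$ a color, $e$ an edge, and $\beta$ one of the six proper colorings of the ends of $e$. There is one test for each pair $(e,z)$. It requires

$$\sum_yX_{*,z}(y)=1,\qquad X_{*,z}=\sum_\beta X_{e,\beta,z},\qquad X_{v,\alpha,z}=\sum_{\beta:\,\beta(v)=\alpha}X_{e,\beta,z}\tag{2}$$

for $v\in e$ and all $\alpha$. For $v\in e$ and all $\beta$, it also requires that $(X_{e,\beta,\,p_v+t(z-p_v)})_{t\in F^*}$ be anchored at $\beta(v)$. This involves at most $7+12(q-1)$ blocks.

(a) Any coloring $\chi$ extends to a polynomial $\tilde\chi$ of total degree at most $dm\le m^2$ with $\tilde\chi(p_v)=\chi(v)$. Put the unit vector at $\tilde\chi(z)$ in $(*,z)$, in $(v,\chi(v),z)$, and in $(e,\chi|_e,z)$ for every properly colored $e$. Put zero elsewhere. This satisfies every test of a properly colored edge, since each $\mu_j$ is either zero or $(\tilde\chi(p_v+t(z-p_v))-\chi(v))^j$. Any two edges can be properly colored at once, so both claims follow.

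(b) Call a test *good* if its equations hold and its tables are sparse. Call a good test $(e,z)$ *clean* if the six tables $X_{e,\beta,z}$ have disjoint supports.

Fix $e$ and $\beta\ne\beta'$, and choose $v\in e$ with $\beta(v)\ne\beta'(v)$. The lines through $p_v$ partition $F^d\setminus\{p_v\}$ into sets of size $q-1$. Suppose such a set contains a point $z$ with $(e,z)$ good. By Lemma 1, it then has at most $16m^9$ points at which the tables of $\beta$ and $\beta'$ have intersecting supports. Counting the point $p_v$ and all 15 pairs, the fraction of tests that are good but not clean is at most $15(16m^9+1)/(q-1)\le\gamma/2$.

Now fix $z$ for which some test $(e,z)$ is clean, and choose $y$ with $X_{*,z}(y)\ne0$. Give each vertex $v$ a color $\alpha$ with $X_{v,\alpha,z}(y)\neq0$, or any color if there is none. For every clean $(e,z)$, exactly one $\beta$ has $X_{e,\beta,z}(y)\ne0$. By (2), the ends of $e$ receive the colors $\beta$. So at most a fraction $1-\gamma$ of the tests are clean, and at most $1-\gamma/2$ are good. □

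For the rest of this section, let $W\ge s$ and $m=\lceil10\log W\rceil+20$.

Consider the following game. A uniform test $C$ and a uniform block $B$ of $C$ are chosen. One player sees $C$ and answers with an assignment $Y$ to its blocks. The other sees $B$ and answers with a table $X_B$. They win if $Y$ satisfies $C$, $Y_B=X_B$, and $X_B$ is sparse. Applying Lemma 2(b) to the second player's answers shows that the value is at most $1-\gamma/(24q)$ when $G$ is far. Answers have $O(q^2)$ bits. By Fact 2, we can fix $\ell=m^{O(1)}$ so that the $\ell$-fold repetition then has value at most $2^{-m}$.

Next we encode tables as strings. An element of $\mathbb F_3$ is written as 00, 01 or 11, so that it is the sum of its two bits. A *cell* is a string $a\,b\,a\,r$ with $a\in\{0,1\}^F$ and $b,r\in\mathbb F_3^F$. Its *value* is the table $(-1)^ab+r$, where all operations are entrywise.

For an assignment $f$ to a set $C$ of blocks, the random string $\mathrm{Row}(C,f)$ has one cell for each block of $\mathcal B$, in a fixed order. The cells outside $C$ are all zero. For $B\in C$, we draw $a$ and $b$ independently from $2^{-m}$-biased multisets and set $r=f_B-(-1)^ab$. Assignments are extended by zero when we add them.

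To generate an example, draw $\sigma\in\mathbb F_3$ uniformly. Independently for $i=1,\dots,\ell$, draw:

- a pair $(C_i,B_i)$ as in the game;
- uniform assignments $f_i$ to $B_i$ and $g_i$ to $C_i$;
- a linear combination $\langle\lambda_i,Y\rangle=\kappa_i$ of the equations of $C_i$, whose coefficient vector comes from a $2^{-m}$-biased multiset.

Put $\kappa=\sum_i\kappa_i$ and $\tau=\sigma-\kappa$. The example consists of three *parts* followed by $\tau$:

$$\big(\mathrm{Row}(B_i,f_i)\big)_{i\le\ell}\quad\big(\mathrm{Row}(C_i,g_i)\big)_{i\le\ell}\quad\big(\mathrm{Row}(C_i,\lambda_i-f_i-g_i)\big)_{i\le\ell}\quad\tau .$$

It is positive exactly when $\sigma=0$. Its length is $n=(sm)^{O(1)}$.

**Lemma 3.** No string is generated with both labels. If $G$ is 3-colorable, one OBDD of width at most 3 labels all generated strings correctly.

*Proof.* The string determines $\tau$, and it determines each $\lambda_i$ as the sum of the values of three rows. If the same $\lambda_i$ arises from two tests, a common solution $X$ gives $\kappa_i=\langle\lambda_i,X\rangle$ for both. So the string determines $\sigma$.

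Let $X$ be a simple solution of all tests. Keep a register in $\mathbb F_3$, initially 0, and ignore the cells of blocks with $X_B=0$. If $X_B$ is the unit vector at $y$, process each cell of $B$ as follows:

1. Negate the register if $a_y=1$.
2. Add the bits of $b_y$.
3. Negate the register if the second copy of $a_y$ is 1.
4. Add the bits of $r_y$.

The net effect is to add $(-1)^{a_y}b_y+r_y$. After $\tau$ is added at the end, the register holds $\sum_i\langle\lambda_i,X\rangle+\tau=\sigma$. □

For any classifier $\Phi$ with values in $\{0,1\}$, the identity $[\sigma=0]=(1+2\,\mathrm{Re}\,\omega^\sigma)/3$ gives

$$\Pr[\Phi\text{ errs}]=\tfrac13+\tfrac13\mathbb E\Phi-\tfrac43\,\mathrm{Re}\,\mathbb E[\Phi\,\omega^\sigma].\tag{3}$$

Thus $|\mathbb E[\Phi\omega^\sigma]|\le0.01$ forces error at least $0.32$. We bound this correlation by Håstad's method of decoding strategies from Fourier coefficients [11].

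**Lemma 4.** If $G$ is far, every OBDD of width at most $W$ errs with probability at least $0.32$.

*Proof.* Split its function $\Phi$ according to the states at the ends of the three parts. This writes $\Phi$ as a sum of at most $W^3$ products $\Phi_1\Phi_2\Phi_3\Phi_4$ of indicators, one for each part and one for $\tau$. Now $\omega^\sigma=\omega^\kappa\omega^\tau$, and $\tau$ is independent of the parts and $\kappa$ taken together. Since $4W^52^{-m/2}\le2^{-8}$, it suffices to prove

$$|\mathbb E[\Phi_1\Phi_2\Phi_3\,\omega^\kappa]|\le4W^22^{-m/2}.\tag{4}$$

Condition on $\mathbf B=(B_i)$ and $\mathbf C=(C_i)$. Let $A_j$ be the average of $\Phi_j$ over the choices of $a$ and $b$ in the cells, as a function of the assignments encoded in part $j$. The function $A_1$ is determined by $\mathbf B$ alone, and $A_2,A_3$ by $\mathbf C$ alone.

Write $\hat A(Y)=\mathbb E_g[A(g)\omega^{\langle Y,g\rangle}]$. By Parseval's identity, $\sum|\hat A_j|^2\le1$, and hence $\sum|\hat A_2\hat A_3|\le1$. Expanding $A_3(\lambda-f-g)$ shows that the conditional expectation in (4) equals

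$$\sum_{Y=(Y_1,\dots,Y_\ell)}\hat A_1(Y_{\mathbf B})\,\hat A_2(Y)\,\hat A_3(Y)\;\mathbb E\big[\omega^{\kappa-\langle\lambda,Y\rangle}\big].$$

Here $Y_i$ is an assignment to $C_i$, and $Y_{\mathbf B}$ lists the tables $(Y_i)_{B_i}$. We divide the terms into three classes.

*Some $Y_i$ violates $C_i$.* The last factor then has modulus at most $2^{-m}$, so these terms contribute at most $2^{-m}$.

*No $Y_i$ does, but some table $X_i$ of $X=Y_{\mathbf B}$ is not sparse.* We bound $\hat A_1(X)=\mathbb E[\Phi_1\omega^{\langle X,f\rangle}]$. As $f$ is uniform, the strings $a,b,r$ drawn in the first part are all independent. Fix all of them except $a$ and $b$ in row $i$. Splitting on the states just before and just after $b$ writes $\Phi_1$ as a sum of at most $W^2$ products $\phi(a)\psi(b)$ of indicators. By Cauchy–Schwarz,

$$\big|\mathbb E\,\phi(a)\psi(b)\,\omega^{\langle X_i,(-1)^ab\rangle}\big|^2\le\mathbb E_{a,a'}\big|\mathbb E_b\,\omega^{\langle\xi,b\rangle}\big|,\qquad\xi=X_i\big((-1)^a-(-1)^{a'}\big),\tag{5}$$

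where $a'$ is an independent copy of $a$. We have $\xi=0$ exactly when $a$ and $a'$ agree on the support $S$ of $X_i$. This has probability

$$2^{-|S|}\sum_{Z\subseteq S}\Big(\mathbb E(-1)^{\sum_{y\in Z}a_y}\Big)^2\le2^{-m}+2^{-2m}.$$

For $\xi\ne0$, the inner expectation in (5) has modulus at most $2^{-m}$. So (5) is at most $3\cdot2^{-m}$, and this class contributes at most $2W^22^{-m/2}$.

*The remaining terms.* Here $(Y,Y_{\mathbf B})$ wins the repeated game. By Cauchy–Schwarz, these terms contribute at most the square root of $\sum|\hat A_1(Y_{\mathbf B})|^2|\hat A_2(Y)|^2$, summed over this class. The players can independently answer each $Y$ with probability at least $|\hat A_2(Y)|^2$ and each $X$ with probability at least $|\hat A_1(X)|^2$. So the average of this sum over $(\mathbf B,\mathbf C)$ is at most $2^{-m}$, and the average contribution is at most $2^{-m/2}$.

Adding the three bounds proves (4). □

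We can now prove the main theorem.

**Theorem 1.** There are a constant $c_0$ and a deterministic algorithm that, given $G$ and $W\ge s$, produces in time $W^{c_0}$ an instance with $n\le(s\log W)^{c_0}$ such that:

(a) If $G$ is 3-colorable, there is a consistent OBDD of width at most 3, and so of size at most $3n$.

(b) If $G$ is far, every consistent OBDD has width greater than $W$, and so size at least $W-1$.

*Proof.* The generator makes $m^{O(1)}$ uniform draws. As $s\le2^m$, each is from a set of size $2^{O(m)}$. We implement a draw by reducing an $O(m)$-bit integer modulo the size of the set, using enough bits that the total statistical error is at most $0.01$. After padding, the generator reads exactly $R=m^{O(1)}$ bits. Lemma 3 applies to its output on every one of these inputs.

We arrange the draws so that the three parts are written simultaneously, each from left to right on its own tape. First draw $\sigma$. In round $i$, draw $C_i$, $B_i$ and the index of the coefficient vector, and then go through the blocks in order. For a block $B$ of $C_i$:

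1. Draw the indices of $a$ and $b$ for its two or three cells in this round, and write $a\,b\,a$ in each.
2. For each $y\in F$ in turn, draw the entry of $g_i$ at $(B,y)$, and that of $f_i$ if $B=B_i$. Write the corresponding entries $r_y$, and forget the entries drawn.

Zero cells need no draws. The generator only has to remember $\sigma$, the partial sum of the $\kappa_i$, the current indices, some counters, and the draw in progress. These take $O(m)$ bits.

Let $G$ be far, and let $D$ be an OBDD of width at most $W$. By Lemma 4, there are states $u_1,u_2$ for which the following event has probability at least $0.31/W^2$: the diagram $D$ errs, and it is in $u_1$ and $u_2$ after the first and second parts.

This event can be decided in one pass over the $R$ random bits. Run the generator, and feed its tapes to three copies of $D$, started at the root, at $u_1$ and at $u_2$. At the end, check that the first two copies are in $u_1$ and $u_2$, and that the third gives the wrong label after reading $\tau$. This is an OBDD of width $W^32^{O(m)}$.

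Apply Fact 4 with a sufficiently large $w=2^{O(m)}=W^{O(1)}$. The resulting set does not depend on $D$, and it contains an input on which the generator produces an example mislabeled by $D$. Our instance consists of the examples generated from all strings of this set. This proves (b). Lemma 3 gives (a) and the disjointness of $P$ and $N$. □

**Corollary 1.** Consider polynomial-time algorithms that find a consistent OBDD on every width-3 instance.

(a) There is $\delta>0$ such that, unless P = NP, none guarantees size $n^cM^\delta$ for any constant $c$.

(b) Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$, there is $\epsilon>0$ such that none guarantees size $2^{n^\epsilon}$.

*Proof.* Whenever the guarantee is below $W-1$, running the algorithm within its time bound and checking its output decides the problem of Fact 1. In both cases below, $n\le s^{2c_0}$ for large $s$.

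For (a), let $c$ be a positive integer, $\delta=1/(2c_0)$ and $W=s^{4cc_0+2}$. Then $n^cM^\delta\le W/s$. For (b), given $0<\delta<1$, take $W=2^{\lceil s^\delta\rceil}$. An algorithm for $\epsilon=\delta/(3c_0)$ then decides the problem in time $2^{O(s^\delta)}$. □

## 4 Approximating with Read-$k$ Diagrams

An algorithm might try to escape Theorem 1 by reordering the variables or by testing them several times. With a randomized reduction we exclude both, and we bring the lower bound within a logarithmic factor of $M$.

Fix $k\ge1$ and $M\ge s$. Put $\rho=2^{-2k-1}$ and $\theta=\rho^2/(16k)$. Let $m$ be the least integer with

$$(3M)^{5k/\theta}\,\big(65\rho^{-2}2^{-m}\big)^{1/4}\le\tfrac13 .\tag{6}$$

Then $\log s\le m\le2^{O(k)}\log M$. Apply Lemma 2 with this $m$.

For $p=2,3$, let $U_p$ be a $q\times L$ matrix over $\mathbb F_p$, with rows indexed by $F$, whose columns form a $(\rho/8)$-biased multiset. By repeating columns, we may use a common $L=(2^km)^{O(1)}$ with $L\ge4m/\theta$.

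**Lemma 5.** Let $X$ be a table that is not sparse, and let $I,I'$ be sets of at least $\rho L$ positions. Let $a\in\{0,1\}^L$ be uniform on $I$ and fixed elsewhere, and let $a'$ be an independent copy of $a$. Let $b\in\{0,1\}^L$ be uniform on $I'$ and fixed elsewhere. For $\xi=X\big((-1)^{U_2a}-(-1)^{U_2a'}\big)$,

$$\mathbb E_{a,a'}\big|\mathbb E_b\,\omega^{\langle\xi,U_3b\rangle}\big|\le65\rho^{-2}2^{-m}.$$

*Proof.* Fix $p$ and a set $Z$ of $\iota L\ge\rho L$ columns. Call a vector $u$ *exceptional* if $u^{\mathsf T}U_p$ has fewer than $m$ nonzero entries in $Z$. We claim that there are at most $8/\rho$ exceptional vectors.

Under the normalized inner product, the vectors $(e^{2\pi i(u^{\mathsf T}U_p)_j/p})_{j\le L}$ have norm 1 and pairwise inner products of modulus at most $\rho/8$. For exceptional $u$, the inner product with the indicator of $Z$ has real part at least $\iota-2m/L\ge\iota/2$. If there are $h$ exceptional vectors, Cauchy–Schwarz gives $(h\iota/2)^2\le\iota(h+h^2\rho/8)$. Hence $h\le8/\rho$.

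Let $S$ be the support of $X$. By the claim, the submatrix of $U_2$ on $S\times I$ has at most $8/\rho$ vectors in its left kernel. So $(U_2a)_S$ takes each value with probability at most $(8/\rho)2^{-m}$. For fixed $a'$, the vector $\xi$ determines $(U_2a)_S$. Thus $\xi$ is exceptional for $U_3$ and $I'$ with probability at most $64\rho^{-2}2^{-m}$. Otherwise the inner expectation has modulus at most $2^{-m}$, because $|(1+\omega^{\pm1})/2|=1/2$. □

Let $\nu=q|\mathcal B|$ be the number of unknowns, and put $T=\nu+5$. To generate an example, draw uniform $a_{B,t},b_{B,t}\in\{0,1\}^L$ for each block $B$ and each $t\le T$. Define an assignment $\zeta$ by

$$\zeta_B=\sum_{t\le T}(-1)^{U_2a_{B,t}}\,(U_3b_{B,t}).$$

Draw a uniform $\sigma\in\mathbb F_3$ and a uniform linear combination $\langle\lambda,X\rangle=\kappa$ of all equations of all tests. The example lists the words $a_{B,t}\,b_{B,t}\,a_{B,t}$, then $r=\lambda-\zeta$, and then $\tau=\sigma-\kappa$. It is positive exactly when $\sigma=0$.

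**Lemma 6.** If $G$ is 3-colorable, one OBDD of width at most 3 labels all these examples correctly. If $G$ is far, every read-$k$ BDD of size at most $M$ errs with probability at least $0.32$.

*Proof.* Take a simple solution $X$ and use the register of Lemma 3. If $X_B$ is the unit vector at $y$, process each word $a\,b\,a$ of $B$ as follows. In both copies of $a$, negate the register at each $j$ with $a_j=(U_2)_{yj}=1$. At each bit $b_j$, add $(U_3)_{yj}b_j$. Ignore the words of the other blocks. Finally add $\langle X,r\rangle$ and $\tau$. The result is $\langle X,\lambda\rangle+\tau=\sigma$.

Now let $G$ be far. Fix $\tau$, and write the function of the BDD as $\Phi(w,r)$, where $w$ lists all the $a_{B,t}$ and $b_{B,t}$. By Fourier inversion in $r$,

$$\mathbb E[\Phi\,\omega^\kappa]=\sum_X\mathbb E\big[\omega^{\kappa-\langle\lambda,X\rangle}\big]\;\mathbb E_{w,r}\big[\Phi(w,r)\,\omega^{\langle X,r+\zeta\rangle}\big],$$

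where $r$ on the right is uniform and independent of $w$. The first factor vanishes unless $X$ satisfies all tests. In that case some $X_B$ is not sparse, by Lemma 2(b). We show that the second factor then has modulus at most $3^{-T}$. The whole sum is therefore at most $3^{\nu-T}<0.01$ in modulus, and (3) applies.

Fix all variables outside the $T$ words of $B$, and identify the two copies of each $a_{B,t}$. This leaves a read-$2k$ BDD on $2T$ *groups* $a_t,b_t$ of $L$ variables each. We decompose it as Borodin, Razborov and Smolensky do [5].

Let $Z(u,u')$ be the set of variables tested before $u'$ on some path from $u$ to $u'$. Given an input, let $u_0$ be the root. From $u_{i-1}$, follow the computation to the first node $u_i$ that is a terminal or for which $Z(u_{i-1},u_i)$ has more than $\theta L$ variables of some group. Stop on reaching a terminal. The *trace* of the input is the sequence of arcs by which $u_1,u_2,\dots$ are entered.

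Paths can be concatenated, so each variable lies in at most $2k$ of the sets $Z(u_{i-1},u_i)$. A trace therefore has at most $4kT/\theta+1\le5kT/\theta$ arcs, and there are at most $(3M)^{5kT/\theta}$ traces.

The sets $Z(u,\cdot)$ only grow along a path. So an input has a given trace exactly when, for every $i$, the computation from $u_{i-1}$ uses the $i$th arc $(u',u_i)$. This condition depends only on the set $Z_i$ consisting of $Z(u_{i-1},u')$ and the variable of $u'$. The set $Z_i$ lies in $Z(u_{i-1},u_i)$ and has at most $\theta L+1\le2\theta L$ variables of each group. Thus $\Phi$ is a sum, over the accepting traces, of products of indicators on the sets $Z_i$.

Fix a trace. In the manner of [3], color each $Z_i$ red or blue independently at random. Call a variable red if all sets containing it are red, and define blue likewise. In a group, the number of variables of a given color has mean at least $2^{-2k}L=2\rho L$. Each variable shares a set with at most $4k\theta L$ variables of its group, so the variance is at most $4k\theta L^2=\rho^2L^2/4$. By Chebyshev's inequality, the number is below $\rho L$ with probability at most $1/4$.

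Hence some coloring has at least $T/2$ indices $t$ for which $a_t$ has at least $\rho L$ red variables and $b_t$ has at least $\rho L$ blue ones. Fix all variables other than these. The red indicators now depend only on the $a_t$, and the blue ones only on the $b_t$, so their product has the form $\phi(a)\psi(b)$.

Apply Cauchy–Schwarz as in (5). The right side factors over $t$. By Lemma 5, the correlation of this product with $\omega^{\langle X_B,\zeta_B\rangle}$ has modulus at most $(65\rho^{-2}2^{-m})^{T/4}$. Summing over the traces and using (6) gives $3^{-T}$. □

**Theorem 2.** There are an integer constant $c_1$ and a randomized algorithm that, given $G$, $k\ge1$ and $M\ge s$, produces $M$ examples of length $n\le(2^ks\log M)^{c_1}$ in time $M(2^ks\log M)^{O(1)}$ such that:

(a) If $G$ is 3-colorable, there is always a consistent OBDD of width at most 3.

(b) If $G$ is far and $n\le M$, then with probability at least $1-2^{-M/10}$, every consistent read-$k$ BDD has size greater than $M/(10\log M)$.

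*Proof.* Draw $M$ independent examples, each with statistical error at most $0.01$. Append to each its serial number in binary, so that the strings are distinct. Lemma 6 gives (a).

For (b), we use the counting argument of [4]. Fixing the serial number in a read-$k$ BDD leaves a read-$k$ BDD that is no larger. By Lemma 6, a given one of size at most $M$ is consistent with probability at most $0.7^M\le2^{-M/2}$. For $S=\lfloor M/(10\log M)\rfloor$, the BDDs of size at most $S$ compute at most

$$(S+2)\big(n(S+2)^2\big)^S\le M^{4S}\le2^{0.4M}$$

functions. A union bound completes the proof. □

Call a BDD *admissible* if it is read-$\lceil(\log n)/(4c_1)\rceil$. This includes OBDDs under every variable ordering, and all read-once diagrams.

**Corollary 2.** Consider randomized polynomial-time algorithms that find a consistent admissible BDD on every width-3 instance, with probability at least $2/3$.

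(a) Unless NP = RP, none guarantees size $n^c+M/(20\log M)$ for any constant $c$.

(b) Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{s^\delta})$, there is a constant $K$ such that none guarantees size within the ratio $M/\log^KM$ of the minimum consistent OBDD.

*Proof.* Take $k=\lceil\log s\rceil$. If $\log M\le s$, then $n\le s^{4c_1}$, so admissible diagrams are read-$k$.

For (a), let $c$ be a positive integer and $M=s^{4cc_1+1}$. For (b), given $0<\delta<1$, let $M=2^{\lceil s^\delta\rceil}$ and $K=4c_1/\delta+2$. The optimum for a 3-colorable graph is then at most $3n\le3\log^{K-2}M$.

In both cases, the guarantee for a large 3-colorable graph is below $M/(10\log M)$. By Theorem 2, checking the output decides the problem of Fact 1 with bounded error. In (a) this takes polynomial time, so NP ⊆ BPP and hence NP = RP. In (b) it takes time $2^{O(s^\delta)}$. □

## 5 The Learnable Widths of OBDDs

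In this section, we locate the width at which learning becomes hard. A polynomial-time PAC learner receives labeled examples from an unknown distribution. With high probability, it must output a hypothesis of small error under that distribution.

**Theorem 3.** Unless NP = RP, width-3 OBDDs with a known ordering are not polynomial-time PAC-learnable by admissible BDDs, even to error $1/4$.

*Proof.* Suppose that a learner runs in time $n^c$. Choose $k$ and $M$ as in Corollary 2(a), so that its hypothesis has size at most $M$. Run it on the examples of Lemma 6, sampled with statistical error at most $0.01$. If $G$ is 3-colorable, the hypothesis has error at most $1/4$ with high probability. If $G$ is far, every admissible hypothesis of this size has error at least $0.31$. Fresh examples distinguish the two cases. □

Width 2 is known to be learnable [8, 17]. To show that our threshold is exact, we record a version of the decision-list approach of [8] whose output is an OBDD.

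**Theorem 4.** On width-2 instances, a consistent OBDD of width at most $4n+2$ can be found in polynomial time.

*Proof.* Name the states of a width-2 solution by bits, with the root named 0 and the terminals named by their labels. Over $\mathbb F_2$, its transitions have the form $z_i=p_i(x_i)z_{i-1}+q_i(x_i)$. Say that $x$ *resets* at $i$ if $p_i(x_i)=0$. If the last reset is at $i$, the output is the affine function $\sum_{j\ge i}q_j(x_j)$. If there is no reset, it is $\sum_{j\ge1}q_j(x_j)$.

For $i=n,\dots,1$ and $b=0,1$, check whether some affine function of $x_{i+1},\dots,x_n$ fits the remaining examples with $x_i=b$. If so, record it as the rule $(i,b)$ and delete those examples. By induction, no example remaining after stage $i$ resets at a position $j\ge i$. So one affine function fits the examples left at the end, and we take it as the default rule.

Every example is labeled correctly by the matching rule with the largest $i$, or by the default rule if none matches. A left-to-right pass only needs to remember the latest matching rule and its partial sum. This takes at most $2(2n+1)$ states. □

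The size is $O(n^2)$ regardless of $M$, so this algorithm is also a PAC learner [4].

## 6 Conclusion

We have located the width at which finding small consistent OBDDs becomes hard. At width 2, quadratic size can be reached in polynomial time. At width 3, no polynomial size can be reached unless P = NP. If NP has no randomized subexponential-time algorithms, the trivial ratio $M$ can be improved by at most a polylogarithmic factor, even with reordered variables and repeated tests.

The two reductions have different strengths. The deterministic one needs only P ≠ NP, but in terms of the sample size it gives $M^\delta$ for a small $\delta$, which is below the exponent known for unbounded width [6]. The randomized one is nearly optimal in $M$, but needs stronger assumptions. We leave open whether a deterministic reduction can separate width 3 from size $M^{1-\epsilon}$.
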